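# Optimal rates of approximation by shallow ReLU$^k$ neural networks with restricted directions and applications to nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the approximation power of a shallow ReLU$^k$ network depends on the set $\Omega$ of directions available to its inner weights. For every $\Omega$ that omits an open set of lines, we show that $N$ neurons with total outer weight $M$ approximate the Hölder class $\mathcal H^\alpha$ at the exact order $D_\Omega(\min\{N,M\})^{-\alpha}$. Here $D_\Omega(T)$ is the least degree of a polynomial that is $T$ times larger on the sphere than on $\pm\Omega$. Either $N$ or $M$ may be infinite.

In particular, nonnegative inner weights give the rate $(\log N)^{-\alpha}$, and signed powers of two give $(\log N)^{-\alpha/2}$. Smooth activations keep the rate $N^{-\alpha/d}$ with the same directions. The main tool is a stability inequality for the parameters of a finite network that requires no separation of the neurons. As an application, we show that least squares regression with nonnegative inner weights converges logarithmically, and that truncating the network output restores an algebraic rate.

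## 1 Introduction

A shallow neural network with activation $\rho$ is a function
$$f(x)=\sum_{i=1}^N a_i\,\rho(u_i^\top x+c_i),\qquad x\in\mathbb B^d,$$
where $\mathbb B^d$ is the unit ball of $\mathbb R^d$. When $\rho$ is smooth and non-polynomial on some interval, Mhaskar [13] obtained the error $O(N^{-\alpha/d})$ on the Hölder ball $\mathcal H^\alpha$. Building on Bach [1] and Siegel [17], Yang and Zhou [20] proved a counterpart for $\sigma_k(t)=\max\{t,0\}^k$. With $(u_i,c_i)\in\mathbb S^d$ and $\sum|a_i|\le M$, their uniform error is of order at most
$$\varepsilon(N,M):=N^{-\frac\alpha d}\vee M^{-\frac{\alpha}{s-\alpha}},\qquad \alpha<s:=\frac{d+2k+1}{2}.\tag{1.1}$$
Related rates are known for Sobolev spaces [12, 15] and for inner parameters fixed in advance [10]. These ReLU$^k$ constructions draw their directions from all over the sphere.

A second line of work shows that universality needs far fewer directions. By the theorem of Vostrecov and Kreines [19] (see also [9]), ridge functions with directions in $\Omega\subseteq\mathbb S^{d-1}$ span a dense space exactly when no nonzero homogeneous polynomial vanishes on $\Omega$. For instance, the inner weights may be required to be nonnegative, or to be signed powers of two. Quantitative results in this line mostly concern the distance to a span that is not dense [7, 8].

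In this paper, we ask what remains of (1.1) when only the directions in $\Omega$ may be used. Let $D_\Omega(T)$ be the least degree of a polynomial that is $T$ times larger on the sphere than on $\pm\Omega:=\Omega\cup(-\Omega)$. Our main theorem says that, up to logarithmic factors and uniformly in $\Omega$, the rate (1.1) acquires exactly one more term:
$$N^{-\frac\alpha d}\vee M^{-\frac{\alpha}{s-\alpha}}\vee D_\Omega(N\wedge M)^{-\alpha}.$$
For a fixed $\Omega$ with $\pm\Omega$ not dense, the new term is the exact order, for every $\alpha>0$ and with no logarithmic gap. Here $\vee$ and $\wedge$ denote maximum and minimum. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when this holds in both directions.

The main consequences are the following.

1. Forbidding any open set of hyperplanes through the ball, however small, makes the required number of neurons exponential in a power of the inverse error. Smooth activations suffer no such loss.
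2. The loss is already visible on a single missing neuron. Approximating $\max\{x_1,x_2\}$ uniformly within $\epsilon$ takes $e^{\Theta(1/\epsilon)}$ ReLU neurons with nonnegative inner weights, even if the outer weights are arbitrary.
3. Truncation of the output, a technical convenience in [20], decides here between logarithmic and algebraic regression rates.

| Directions | $D_\Omega(T)$ | ReLU$^k$, $T=N\wedge M$ | Smooth activation, $M=\infty$ |
|---|---|---|---|
| all | $\infty$ | (1.1), from [20] | $N^{-\alpha/d}$ |
| all but two small opposite caps | $\log T$ | $(\log T)^{-\alpha}$ | $N^{-\alpha/d}$ |
| nonnegative entries | $\log T$ | $(\log T)^{-\alpha}$ | $N^{-\alpha/d}$ |
| entries $0,\pm2^j$, $j\in\mathbb Z$ | $\sqrt{\log T}$ | $(\log T)^{-\alpha/2}$ | $N^{-\alpha/d}$ |

*Table 1.1. Approximation rates on $\mathcal H^\alpha$. The last column gives upper bounds.*

For a missing cap, the logarithmic dependence on $M$ reflects the known exponential ill-conditioning of limited-angle tomography [4, 11]. That does not explain the dependence on $N$, since large outer weights do overcome the ill-conditioning for smooth activations. To exclude this for ReLU$^k$, we prove that a network's values on the ball control its parameters in a weak norm, with a constant polynomial in $N$ (Proposition 3.2). The proof combines the Helgason–Ludwig range conditions for the Radon transform [14] with a Nikolskii-type inequality for exponential sums [3, 5].

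Section 2 states the approximation results, and Section 3 proves them. Section 4 treats regression, and Section 5 lists some open questions.

## 2 Approximation rates for restricted directions

Throughout, $d\ge2$, $k\in\mathbb N_0$, and $\sigma_0$ is the Heaviside function. As in [20], $\mathcal H^\alpha$ is the unit ball of the space of restrictions to $\mathbb B^d$ of functions in $C^{j,\alpha-j}(\mathbb R^d)$, where $j=\lceil\alpha\rceil-1$.

For a nonempty set $\Omega\subseteq\mathbb S^{d-1}$, define
$$\mathcal F^\Omega_{\sigma_k}(N,M):=\Big\{\sum_{i=1}^Na_i\sigma_k(u_i^\top x+c_i):\ (u_i,c_i)\in\mathbb S^d,\ u_i\in[0,1]\cdot\Omega,\ \sum_{i=1}^N|a_i|\le M\Big\}.$$
We allow $M=\infty$, or $N=\infty$ (any finite number of neurons). We always assume that $T:=N\wedge M$ lies in $[2,\infty)$. The quantity of interest is
$$E_p(\Omega,N,M):=\sup_{h\in\mathcal H^\alpha}\ \inf_{f\in\mathcal F^\Omega_{\sigma_k}(N,M)}\|h-f\|_{L^p(\mathbb B^d)}.$$

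Write $\|P\|_X=\sup_X|P|$ and put
$$D_\Omega(T):=\min\big\{\deg P:\ P\text{ a real polynomial},\ \|P\|_{\mathbb S^{d-1}}=1,\ \|P\|_{\pm\Omega}\le1/T\big\},$$
with $\min\emptyset=\infty$. This function is nondecreasing and at least $1$. Taking powers of $P$ gives
$$D_\Omega(T^j)\le jD_\Omega(T),\qquad j\in\mathbb N.\tag{2.1}$$

Let $\mathsf C_n(\cos\theta)=\cos n\theta$ be the Chebyshev polynomials. Suppose $\pm\Omega$ misses the open cap of radius $\delta\le\pi/4$ about $w_0$. Then $\mathsf C_n(w_0^\top w/\cos\delta)$ is bounded by $1$ on $\pm\Omega$ and is at least $e^{n\delta}/2$ at $w_0$. Hence
$$D_\Omega(T)\lesssim\delta^{-1}\log T.\tag{2.2}$$

We will also use a normalized extremal polynomial. If $n=D_\Omega(T)<\infty$, there is a homogeneous polynomial $P$ of degree $2n$ with
$$P\ge0,\qquad\|P\|_{\mathbb S^{d-1}}=1,\qquad\|P\|_{\pm\Omega}\le1/T.\tag{2.3}$$
To get it, take $P_0$ from the definition, normalize $P_0(w)^2+P_0(-w)^2$, and homogenize with powers of $|w|^2$.

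**Theorem 2.1.** *Let $\alpha>0$ and $1\le p\le\infty$.*

*(1) If $\pm\Omega$ is not dense in $\mathbb S^{d-1}$, then for all $T\ge T_0(d,k,\alpha,\Omega)$,*
$$E_p(\Omega,N,M)\asymp D_\Omega(T)^{-\alpha}.$$
*The lower bound persists if arbitrary polynomials of degree at most $k$ may be added to the networks.*

*(2) Let $\alpha<s$, $0<\theta<1$ and $\varepsilon=\varepsilon(N,M)$. For all $\Omega$, $N$ and $M$,*
$$D_\Omega(T)^{-\alpha}\vee\frac{\varepsilon}{(\log T)^{C}}\ \lesssim\ E_p(\Omega,N,M)\ \lesssim\ D_\Omega(T)^{-\alpha}\vee\varepsilon^{1-\theta},$$
*and also $E_p(\Omega,N,M)\lesssim(D_\Omega(T)^{-\alpha}\vee\varepsilon)(\log T)^\alpha$.*

*The exponent $C$ and the implied constants depend only on $d,k,\alpha$ and, where it appears, $\theta$. In particular, they do not depend on $\Omega$.*

The proof is given in Section 3. By compactness and (2.3), $D_\Omega$ is bounded exactly when a nonzero homogeneous polynomial vanishes on $\Omega$. So part (1) is a quantitative form of the Vostrecov–Kreines theorem. Part (2) allows $\Omega$ to vary with $N$ and $M$.

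**Corollary 2.2.** *Let $\alpha>0$, $1\le p\le\infty$, and let $T$ be large.*

*(1) If $\Omega$ contains a cap and $\pm\Omega$ is not dense, then $E_p(\Omega,N,M)\asymp(\log T)^{-\alpha}$, with constants that may depend on $\Omega$. This includes nonnegative inner weights.*

*(2) If $\Omega$ consists of the directions of nonzero vectors with entries in $\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$, then $E_p(\Omega,N,M)\asymp(\log T)^{-\alpha/2}$.*

*Proof.* (1) On each great circle through the center of the cap, a polynomial $P$ of degree $n$ is a trigonometric polynomial of degree at most $n$. The Remez inequality for an arc gives $\|P\|_{\mathbb S^{d-1}}\le C^n\|P\|_\Omega$. Thus $D_\Omega(T)\gtrsim\log T$, and (2.2) gives the reverse bound.

(2) Consider the polynomial of degree $4m+4$
$$Q(w)=w_1w_2(w_1^2-w_2^2)\prod_{j=1}^m(w_1^2-4^{-j}w_2^2)(w_2^2-4^{-j}w_1^2).$$
At $(3/5,4/5,0,\dots,0)$ its modulus is at least $c^{m+1}$. On $\Omega$ it vanishes unless $|w_1|\le2^{-m}|w_2|$ or $|w_2|\le2^{-m}|w_1|$, and then $|Q|\le\prod_{j\le m}4^{-j}\le2^{-m^2}$. Hence $D_\Omega(T)\lesssim\sqrt{\log T}$.

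Conversely, the polynomial in (2.3) is at most $d^n/T$ on the grid $\{1,2^{-1},\dots,2^{-2n}\}^d$. Tensor product Lagrange interpolation gives $1\le2^{Cn^2}/T$, so $n\gtrsim\sqrt{\log T}$. ∎

The lower bound does not require any direction to be forbidden for all biases.

**Corollary 2.3.** *Let $U\subseteq\mathbb S^d$ be an open set containing a point $(u_0,c_0)$ with $|c_0|<|u_0|$. Networks in $\mathcal F^{\mathbb S^{d-1}}_{\sigma_k}(N,M)$ whose parameters $(u_i,c_i)$ avoid $\pm U$ have worst-case $L^1$ error at least $c(\log T)^{-\alpha}$ on $\mathcal H^\alpha$ for large $T$, where $c=c(d,k,\alpha,U)>0$.*

*Proof.* Choose an interior point $x_0$ of $\mathbb B^d$ with $u_0^\top x_0+c_0=0$. Let $\delta$ be small and $B=x_0+\delta\mathbb B^d\subseteq\mathbb B^d$. Every hyperplane that meets $B$ and has unit normal within $\delta$ of $\pm u_0/|u_0|$ then has its parameter in $\pm U$.

On $B$, the network is therefore a polynomial of degree at most $k$ plus neurons whose hyperplanes meet $B$ and whose directions avoid two opposite caps. Rescaling $B$ to $\mathbb B^d$ does not increase the outer weights of these neurons, and it changes Hölder norms by a constant factor. Apply Theorem 2.1(1) and (2.2). ∎

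The next result identifies a fixed target that is hard to approximate.

**Theorem 2.4.** *Let $k\ge1$, let $\Omega$ contain a cap, and let $w_0\in\mathbb S^{d-1}$ lie outside the closure of $\pm\Omega$. For large $T$,*
$$\inf_{f\in\mathcal F^\Omega_{\sigma_k}(N,M)}\|\sigma_k(w_0^\top x)-f\|_{L^\infty(\mathbb B^d)}\asymp(\log T)^{-k},$$
*with constants depending on $d,k,\Omega,w_0$.*

On the ball, $\max\{x_1,x_2\}=\sigma_1(x_1-x_2)+\sigma_1(x_2+1)-1$. This gives the second consequence in the introduction.

We close with the comparison to smooth activations. Let $\rho$ be continuous, and smooth and non-polynomial on some interval. Suppose no nonzero homogeneous polynomial vanishes on $\Omega$. Then $\Omega$ contains $\binom{n+d-1}{d-1}$ directions on which no nonzero homogeneous polynomial of degree at most $n$ vanishes. By duality, every polynomial of degree $n$ is a sum of ridge polynomials of degree at most $n$ in these directions.

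Each such ridge polynomial is a uniform limit, as $\tau\downarrow0$, of combinations of the neurons $\rho(j\tau w^\top x+b_0)$, $0\le j\le n$. Here $b_0$ is a point where $\rho$ and all its derivatives are nonzero. This is the argument of [16, Theorem 6.8], so Mhaskar's rate $O(N^{-\alpha/d})$ holds for every such $\Omega$.

## 3 Proofs of Theorems 2.1 and 2.4

We first recall the Radon transform [14]. With $\widehat u(\xi)=\int u(x)e^{-i\xi^\top x}dx$, it satisfies
$$\mathcal Ru(w,t):=\int_{w^\top x=t}u=\frac1{2\pi}\int_{\mathbb R}\widehat u(\lambda w)e^{i\lambda t}\,d\lambda,\qquad\mathcal R\Delta u=\partial_t^2\mathcal Ru.\tag{3.1}$$
A function $\Psi$ on $\mathbb S^{d-1}\times\mathbb R$ is *even* if $\Psi(-w,-t)=\Psi(w,t)$. Radon transforms are even.

We define $\|\Psi\|_{C^r}$ using $\partial_t$ and the rotation fields $w_i\partial_j-w_j\partial_i$. These fields do not increase the degree of a polynomial. By Bernstein's inequality, each multiplies the supremum norm on the sphere of a polynomial of degree $n$ by at most $n$.

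By homogeneity, every $f\in\mathcal F^\Omega_{\sigma_k}(N,M)$ can be written as
$$f(x)=f_0(x)+\sum_{i=1}^Na_i\sigma_k(w_i^\top x-b_i),\qquad w_i\in\mathbb S^{d-1},\ b_i\in\mathbb R,\tag{3.2}$$
where $f_0$ is a polynomial of degree at most $k$, $w_i\in\Omega$ and $\sum|a_i|\le M$. To any representation of the form (3.2) we attach the functional
$$\Lambda_f(\Psi):=\sum_{i=1}^Na_i\,\partial_t^{k+1}\Psi(w_i,b_i).$$
If $u\in C^{2k+2}(\mathbb R^d)$ is supported in $\mathbb B^d$, then (3.1) and integration by parts give
$$\int f\,\Delta^{k+1}u\,dx=(-1)^{k+1}k!\,\Lambda_f(\mathcal Ru).\tag{3.3}$$

So $f$ controls $\Lambda_f$ on the range of $\mathcal R$. We extend this control beyond the range with the following lemma. Its first step is a discrete form of a standard argument for exponential sums [3, 5].

**Lemma 3.1.** *Let $(z_\nu)_{\nu\in\mathbb Z}$ lie in a space of sequences of dimension at most $m$ that is invariant under all shifts. For $L\in\mathbb N_0$ and $H=2m(2L+1)$,*
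$$\sum_{|\nu|\le L}|z_\nu|^2\le\sum_{L<|\nu|\le L+H}|z_\nu|^2.$$

*Proof.* Restrict the space to $\{0,\dots,H\}$. The orthogonal projection of $\mathbb C^{H+1}$ onto the restriction has trace at most $m$. So some diagonal entry, with index $\nu_0$, is at most $m/(H+1)$. By the Cauchy–Schwarz inequality, every $y$ in the space satisfies $|y_{\nu_0}|^2\le\frac m{H+1}\sum_{\mu=0}^H|y_\mu|^2$. Applied to the shifts of $z$, this gives
$$|z_\nu|^2\le\frac m{H+1}\sum_{|\mu-\nu|\le H}|z_\mu|^2.$$
Summing over $|\nu|\le L$, we obtain $\sum_{|\nu|\le L}|z_\nu|^2\le\frac12\sum_{|\mu|\le L+H}|z_\mu|^2$, which is the claim. ∎

**Proposition 3.2.** *There are $r\ge k+1$ and $C$, depending only on $d$ and $k$, with the following property. For every $f$ of the form (3.2), with arbitrary directions and weights, and every smooth even $\Psi$ supported in $|t|\le1/2$,*
$$|\Lambda_f(\Psi)|\le CN^r\|\Psi\|_{C^r}\|f\|_{L^1(\mathbb B^d)}.$$

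*Proof.* Put $K=2k+d+3$. For $n\in\mathbb Z$, let $g_n(t)=(1-t^2)^{K+1/2}\mathsf C_{|n|}(t)$ on $[-1,1]$, extended by zero. By Markov's inequality, $\|g_n\|_{C^K(\mathbb R)}\lesssim(1+|n|)^{2K}$. By Chebyshev orthogonality, $g_n$ is orthogonal to all polynomials of degree less than $|n|-2K-2$.

Fix a homogeneous polynomial $Q$ of degree $\ell$ with $\|Q\|_{\mathbb S^{d-1}}\le1$, and set
$$y_n=\Lambda_f\big(Q(w)g_n(t)\big),\qquad n\equiv\ell\pmod 2.$$

*Step 1: large $|n|$.* Suppose $|n|\ge\ell+2K+2$. Then $\widehat g_n$ has the parity of $\ell$ and vanishes to order at least $\ell$ at $0$. Thus $\widehat g_n(\lambda)=\lambda^\ell G(\lambda^2)$, where $G$ is entire and $|G(\lambda^2)|\le C_{n,\ell}e^{|\operatorname{Im}\lambda|}$.

For $\zeta\in\mathbb C^d$ and $\lambda^2=\zeta^\top\zeta$, one has $|\operatorname{Im}\lambda|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem [6, Theorem 7.3.1], $Q(\xi)G(\xi^\top\xi)$ is the Fourier transform of a distribution $u$ supported in $\mathbb B^d$. Since $\widehat u(\lambda w)=Q(w)\widehat g_n(\lambda)$, we have
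$$|\widehat u(\xi)|\lesssim(1+|n|)^{2K}(1+|\xi|)^{-K}.$$
Hence $u\in C^{2k+2}$, $\|\Delta^{k+1}u\|_\infty\lesssim(1+|n|)^{2K}$, and $\mathcal Ru=Q(w)g_n(t)$. By (3.3),
$$|y_n|\lesssim(1+|n|)^{2K}\|f\|_{L^1(\mathbb B^d)}.\tag{3.4}$$

*Step 2: all $n$.* Only neurons with $|b_i|<1$ contribute to $y_n$. Write $b_i=\cos\theta_i$ for these. Then $g_n^{(k+1)}(b_i)$ is a combination of the sequences $n^je^{\pm in\theta_i}$, $0\le j\le k+1$, with coefficients independent of $n$.

Let $\ell_0\in\{0,1\}$ have the parity of $\ell$. The sequence $z_\nu=y_{2\nu+\ell_0}$ lies in a shift-invariant space of dimension at most $2(k+2)N$. The bound (3.4) covers all $|\nu|>L:=\ell+K+1$. Lemma 3.1 covers the remaining indices, and so
$$|y_n|\lesssim\big(N(1+\ell+|n|)\big)^{2K+1}\|f\|_{L^1(\mathbb B^d)}\quad\text{for all }n\equiv\ell\pmod2.\tag{3.5}$$

*Step 3: general $\Psi$.* Put $r=2K+d+3$. Using a cutoff in $|w|$, extend $\Psi(w/|w|,t)(1-t^2)^{-K-1/2}$ from $|w|=1$ to an even function on $[-1,1]^{d+1}$ with $C^r$ norm $O(\|\Psi\|_{C^r})$. Its Chebyshev expansion gives
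$$\Psi(w,t)=\sum_{\gamma\in\mathbb N_0^d,\ n\ge0}c_{\gamma,n}\Big(\prod_{j=1}^d\mathsf C_{\gamma_j}(w_j)\Big)g_n(t),\qquad|c_{\gamma,n}|\lesssim\frac{\|\Psi\|_{C^r}}{(1+|\gamma|+n)^{r}},$$
where $|\gamma|=\sum\gamma_j$. The series converges uniformly together with its first $k+1$ derivatives in $t$. By evenness, only terms with $n\equiv|\gamma|\pmod 2$ occur.

On the sphere, $\prod_j\mathsf C_{\gamma_j}(w_j)$ is bounded by $1$ and agrees with a homogeneous polynomial of degree $|\gamma|$. We may therefore apply (3.5) to each term. The resulting sum converges because $r-2K-1>d+1$. ∎

Finite width is essential in this proposition. If $Y$ is a spherical harmonic and $q$ is a polynomial of lower degree, then $\int Y(w)q(w^\top x)\,dw=0$. So the values of an infinitely wide network on the ball do not determine its parameters.

We will use Proposition 3.2 in the following form. Suppose $\|f\|_{L^1(\mathbb B^d)}\lesssim1$, and that (3.2) has either $N\le T$ or $\sum|a_i|\le T$. Then, for $\Psi$ as in the proposition,
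$$|\Lambda_f(\Psi)|\lesssim T^r\|\Psi\|_{C^r}.\tag{3.6}$$
In the second case this is immediate from the definition of $\Lambda_f$.

For the rest of the section, fix a smooth radial probability density $\phi$ supported in $\frac14\mathbb B^d$. Our test functions use its convolution powers, in the manner of Ehrenpreis cutoffs (see [6]).

**Proposition 3.3.** *For $A\ge1$ there are $c,T_1>0$, depending only on $d,k,\alpha,A$, with the following property. If $T\ge T_1$ and $n:=D_\Omega(T)\le T^A$, then some $h\in\mathcal H^\alpha$ satisfies*
$$\|h-f\|_{L^1(\mathbb B^d)}\ge cn^{-\alpha}$$
*for every $f$ of the form (3.2) with all $w_i\in\Omega$ and with either $N\le T$ or $\sum|a_i|\le T$.*

*Proof.* Take $P$ as in (2.3), and $w_0\in\mathbb S^{d-1}$ with $P(w_0)=1$. Let $j=\lceil 2r+2Ar+A\alpha+1\rceil$ and $\ell=2nj$.

Write $\widehat\phi(\lambda w)=\Phi(\lambda)$, where $\Phi$ is real and even. Let $\lambda_0>0$ maximize $|\lambda\Phi(\lambda)|$, and set
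$$\Phi_\ell(\lambda)=\Big(\frac{(\lambda/\ell)\,\Phi(\lambda/\ell)}{\lambda_0\Phi(\lambda_0)}\Big)^{\ell}\in[0,1],\qquad\xi_0=\ell\lambda_0w_0.$$
Define $u$ by
$$\widehat u(\lambda w)=P(w)^j\,\Phi_\ell(\lambda)\,\widehat\phi(\lambda w-\xi_0).$$
Then $\widehat u(\xi)$ is a constant multiple of $P(\xi)^j\,\widehat\phi(\xi/\ell)^\ell\,\widehat\phi(\xi-\xi_0)$. So $u$ is smooth and supported in $\frac12\mathbb B^d$.

Moreover $\widehat u(\xi_0)=1$, $|\widehat u(\xi)|\le|\widehat\phi(\xi-\xi_0)|$ and $|\xi_0|\asymp n$. Hence $\psi=\Delta^{k+1}u$ satisfies
$$\|\psi\|_\infty\lesssim n^{2k+2},\qquad|\widehat\psi(\xi_0)|\asymp n^{2k+2}.$$
For a small constant $c_1$, both $c_1n^{-\alpha}\cos(\xi_0^\top x)$ and $c_1n^{-\alpha}\sin(\xi_0^\top x)$ belong to $\mathcal H^\alpha$. One of them, which we call $h$, satisfies $|\int h\psi|\gtrsim n^{2k+2-\alpha}$.

It remains to bound $\int f\psi$. By (3.1), $\mathcal Ru=P^j\Theta$, where
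$$\Theta(w,t)=\frac1{2\pi}\int\Phi_\ell(\lambda)\,\widehat\phi(\lambda w-\xi_0)\,e^{i\lambda t}\,d\lambda.$$
This is the Radon transform of the function obtained by replacing $P(\xi)$ with $|\xi|^{2n}$ in the definition of $u$. So $\Theta$ is even and supported in $|t|\le1/2$. Derivatives of the integrand in $(w,t)$ of order at most $r$ are bounded by
$$C(1+|\lambda|)^r\big(1+\big||\lambda|-|\xi_0|\big|\big)^{-r-2}.$$
Thus $\|\Theta\|_{C^r}\lesssim n^r$.

Choose $F\in C_c^\infty(\mathbb R)$ with $F(y)=y^j$ on $[0,1]$, and put
$$\Psi(w,t)=T^{-j}F(TP(w))\,\Theta(w,t).$$
Since $0\le TP\le1$ on $\Omega$, we have $\Psi=\mathcal Ru$ on $\Omega\times\mathbb R$. Hence $\Lambda_f(\Psi)=\Lambda_f(\mathcal Ru)$. The function $\Psi$ is even, and Bernstein's inequality and the chain rule give $\|\Psi\|_{C^r}\lesssim T^{-j}(Tn)^rn^r$.

We may assume $\|h-f\|_{L^1(\mathbb B^d)}\le1$, so that (3.6) applies. With (3.3), it yields
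$$\Big|\int f\psi\Big|\lesssim T^{2r+2Ar-j}\le T^{-1}n^{-\alpha}.$$
For $T\ge T_1$ this is at most $\frac12|\int h\psi|$. Therefore $\|h-f\|_{L^1(\mathbb B^d)}\ge|\int h\psi|/(2\|\psi\|_\infty)\gtrsim n^{-\alpha}$. ∎

We turn to the upper bound, starting with the classical property of Fekete points.

**Lemma 3.4.** *For an $m$-dimensional space of bounded functions on a set $X$, there are points $x_1,\dots,x_m\in X$ such that $\|g\|_X\le2m\max_i|g(x_i)|$ for all $g$ in the space.*

*Proof.* Take a basis $g_1,\dots,g_m$, and choose the points so that $|\det(g_i(x_j))|$ is at least half its supremum. By Cramer's rule, the Lagrange basis at these points is bounded by $2$. ∎

**Proposition 3.5.** *There are $C_0,\beta,\nu>0$, depending only on $d,k,\alpha$, such that $E_\infty(\Omega,N,M)\lesssim m^{-\alpha}$ whenever $m,R\ge2$ and*
$$D_\Omega(R)\ge C_0m,\qquad M\ge C_0Rm^\beta,\qquad N\ge C_0Rm^\nu\log^d(Rm).$$
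*If $\alpha<s$, one can take $\beta=s-\alpha$ and $\nu=d$.*

*Proof.* Let $\beta=s-\alpha$ if $\alpha<s$, and $\beta=1$ otherwise. For a univariate function $q$, write $\|q\|_*=\sum_{j\le k+1}\|q^{(j)}\|_{L^1[-1,1]}$.

*Step 1: ridge polynomials.* This step follows the Radon transform computation in [12]. Extend $h\in\mathcal H^\alpha$ to a function supported in $2\mathbb B^d$ with Hölder norm $O(1)$. Put $\widehat h_m(\xi)=\eta(\xi/m)\widehat h(\xi)$, where $\eta\in C_c^\infty(\mathbb B^d)$ is real, even and equal to $1$ near $0$.

Jackson's estimate gives $\|h-h_m\|\lesssim m^{-\alpha}$ in both $L^\infty(\mathbb R^d)$ and $L^2(\mathbb R^d)$. Summing over dyadic shells, we get $\|h_m\|_{H^s}\lesssim m^\beta$. In polar coordinates,
$$h_m(x)=\int_{\mathbb S^{d-1}}g_w(w^\top x)\,dw,\qquad g_w(t)=\frac1{2(2\pi)^d}\int_{-m}^m\widehat h_m(\lambda w)|\lambda|^{d-1}e^{i\lambda t}\,d\lambda.$$
Since $s=k+1+\frac{d-1}2$, Plancherel's theorem gives $\int\|g_w\|_{H^{k+1}(\mathbb R)}^2\,dw\lesssim m^{2\beta}$.

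We also have $\|g_w^{(n+1)}\|_\infty\lesssim m^{n+3/2}\|g_w\|_{L^2}$. Take $n=\lceil C_1m\rceil$ with $C_1$ large. Then the Taylor polynomial of $g_w$ of degree $n$ approximates it in $C^{k+1}[-1,1]$ within $O(2^{-m}\|g_w\|_{L^2})$. Replacing the integral over $w$ by a fine Riemann sum, we obtain a finite sum
$$G(x)=\sum_lq_l(\omega_l^\top x),\qquad\deg q_l\le n,\qquad\sum_l\|q_l\|_*\lesssim m^\beta,\qquad\|h-G\|_{\mathbb B^d}\lesssim m^{-\alpha}.$$

*Step 2: moving the directions into $\Omega$.* Let $j=\lceil\log n\rceil$. Apply Lemma 3.4 to the polynomials of degree at most $jn$ on $\pm\Omega$. Repeating points if necessary, we get $w_1,\dots,w_J\in\pm\Omega$ with $J\asymp(n\log n)^{d-1}$.

For $C_0$ large we have $n<D_\Omega(R)$. Using the lemma on $P^j$, as in [2], we find that
$$\|P\|_{\mathbb S^{d-1}}\le R\|P\|_{\pm\Omega}\le R(2J)^{1/j}\max_i|P(w_i)|\lesssim R\max_i|P(w_i)|\qquad(\deg P\le n).$$
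By the Hahn–Banach theorem, there are numbers $c_{li}$ with $\sum_i|c_{li}|\lesssim R$ such that $P(\omega_l)=\sum_ic_{li}P(w_i)$ for all these $P$. Taking $P(w)=q_l(w^\top x)$ gives
$$G(x)=\sum_iQ_i(w_i^\top x),\qquad Q_i=\sum_lc_{li}q_l,\qquad\sum_i\|Q_i\|_*\le V:=CRm^\beta.$$
By reflecting $Q_i$ we may assume $w_i\in\Omega$. By splitting terms into equal parts, we may assume that there are at most $2J$ terms and that $\|Q_i\|_*\le V/J$ for each.

*Step 3: sampling the biases.* We use stratified sampling as in [18]. Let $Q$ be one of the $Q_i$. Continue it to the left of $-1$ by its Taylor polynomial of degree $k$, cut off smoothly before $-2$. Taylor's formula gives
$$Q(t)=\int_{-2}^1\sigma_k(t-b)\varrho(b)\,db\quad(|t|\le1),\qquad\|\varrho\|_{L^1}\lesssim\|Q\|_*.\tag{3.7}$$

Given $K\in\mathbb N$, divide $[-2,1]$ into at most $2K$ intervals $I$ with $|I|\le3/K$ and $\|\varrho\|_{L^1(I)}\le\|\varrho\|_{L^1}/K$. Let $L_I(t,b)$ be the Lagrange interpolant of $b\mapsto\sigma_k(t-b)$ at $k+1$ equally spaced points of $I$. For $b\in I$, the remainder $e_I(t,b)=\sigma_k(t-b)-L_I(t,b)$ is $O(K^{-k})$ and vanishes unless $t\in\overline I$.

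On each interval of nonzero mass, draw $b_I$ with density proportional to $|\varrho|$. Put
$$\widetilde Q(t)=\sum_I\Big(\int_IL_I(t,b)\varrho(b)\,db+\operatorname{sgn}\varrho(b_I)\,\|\varrho\|_{L^1(I)}\,e_I(t,b_I)\Big).$$
This is a combination of $O(K)$ neurons with total weight $O(V/J)$. On $[-1,1]$ it satisfies $\mathbb E\widetilde Q=Q$ and $|\widetilde Q-Q|\lesssim(V/J)K^{-k-1}$.

Do this independently for each $i$, and let $f=\sum_i\widetilde Q_i(w_i^\top x)$. With independent copies $\widetilde Q_i'$ and random signs $\epsilon_i$, symmetrization gives
$$\mathbb E\|f-G\|_{\mathbb B^d}\le\mathbb E\Big\|\sum_i\epsilon_i(\widetilde Q_i-\widetilde Q_i')(w_i^\top x)\Big\|_{\mathbb B^d}.$$
Condition on the sampled biases. The $O(JK)$ hyperplanes involved cut the ball into $O((JK)^d)$ cells of all dimensions, and on each cell every summand is a polynomial of degree at most $k$. By Lemma 3.4, the supremum is at most a constant times the maximum over $O((JK)^d)$ points that do not depend on the signs. The subgaussian maximal inequality now gives
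$$\mathbb E\|f-G\|_{\mathbb B^d}\lesssim VJ^{-1/2}K^{-k-1}\sqrt{\log(JK)}.$$

Define $\gamma$ by $(k+1)\gamma=\alpha+\beta-\frac{d-1}2$, and take $K=\lceil Rm^\gamma\log(Rm)\rceil$. The last bound is then $O(m^{-\alpha})$. The network $f$ has total weight $O(Rm^\beta)$ and $O(Rm^{d-1+\gamma}\log^d(Rm))$ neurons. So we may take $\nu=d-1+\gamma$, which equals $d$ when $\alpha<s$. ∎

*Proof of Theorem 2.1.* It suffices to prove the lower bounds for $p=1$ and the upper bounds for $p=\infty$. Whenever a choice of $m$ below is less than $2$, the network $f=0$ already gives error $O(m^{-\alpha})$.

**Part (1).** By (2.2), $D_\Omega(T)\le T$ for large $T$, so Proposition 3.3 gives the lower bound. For the upper bound, take $R=\sqrt T$ and $m=D_\Omega(R)/C_0$. By (2.1), $m\gtrsim D_\Omega(T)$. By (2.2), the conditions of Proposition 3.5 hold for large $T$.

**Part (2).** Put $m_0=N^{1/d}\wedge M^{1/(s-\alpha)}$, so that $\varepsilon=m_0^{-\alpha}$ and $\log m_0\asymp\log T$. For the upper bounds we may assume that $T$ is large. We apply Proposition 3.5 with two choices:

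- $R=m_0^{\theta'}$ and $m=(D_\Omega(R)/C_0)\wedge m_0^{1-\theta}$, where $\theta'=\frac\theta2\min\{d,s-\alpha\}$;
- $R=2$ and $m=(D_\Omega(2)/C_0)\wedge(cm_0/\log m_0)$, with $c$ small.

By (2.1), $D_\Omega(R)\gtrsim D_\Omega(T)$ in the first case and $D_\Omega(2)\gtrsim D_\Omega(T)/\log T$ in the second. This gives the two upper bounds.

For the lower bound we use two known facts about unrestricted directions.

- Networks with $N'\ge2$ neurons and arbitrary weights have worst-case $L^1$ error $\gtrsim(N'\log N')^{-\alpha/d}$ on $\mathcal H^\alpha$ [20, Section 2].
- Every network of total weight $M$ is within $O(MN'^{-s/d})$, uniformly on $\mathbb B^d$, of a network with $N'$ neurons ([17]; see [20, Lemma 2.3]).

They give $E_1\gtrsim(N\log N)^{-\alpha/d}$, and also $E_1\ge c(N'\log N')^{-\alpha/d}-CMN'^{-s/d}$ for every $N'\ge 2$. Choose $N'^{(s-\alpha)/d}$ to be a large multiple of $M(\log M)^{\alpha/d}$. Together these bounds yield $E_1\gtrsim\varepsilon(\log T)^{-C}$.

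In particular, $E_1\gtrsim T^{-A\alpha}$ for some $A\ge1$. This implies $E_1\gtrsim D_\Omega(T)^{-\alpha}$ if $D_\Omega(T)>T^A$ or $T<T_1$. Proposition 3.3 covers the remaining case. ∎

*Proof of Theorem 2.4.* The target is a constant multiple of an element of $\mathcal H^k$, so Corollary 2.2 gives the upper bound.

For the lower bound, let $J=\lceil(r+1)\log T\rceil$, and define $\phi_J$ by $\widehat\phi_J(\xi)=\widehat\phi(\xi)\widehat\phi(\xi/J)^J$. This is $\phi$ convolved with the law of the mean of $J$ independent samples from $\phi$. So $\phi_J$ is supported in $\frac12\mathbb B^d$, its derivatives of each order are bounded uniformly in $J$, and $\phi_J\to\phi$ uniformly.

Fix a Schwartz function $g$ with $\widehat g$ supported in $1\le|\tau|\le2$ and $g^{(k+1)}(0)\ne0$. For $L=BJ$, with a constant $B\ge1$ chosen below, put
$$u(x)=\phi_J(x)\,g(Lw_0^\top x),\qquad\psi=\Delta^{k+1}u.$$
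Then $\|\psi\|_{L^1}\lesssim L^{2k+1}$. Also $\mathcal Ru(w_0,t)=g(Lt)\mathcal R\phi_J(w_0,t)$ and $\mathcal R\phi_J(w_0,0)\to\mathcal R\phi(w_0,0)>0$. So (3.3) gives, for large $T$,
$$\Big|\int\sigma_k(w_0^\top x)\psi(x)\,dx\Big|=k!\,|\partial_t^{k+1}\mathcal Ru(w_0,0)|\gtrsim L^{k+1}.$$

Choose a smooth even function $\chi$ on the sphere, equal to $1$ on $\pm\Omega$ and to $0$ near $\pm w_0$. We have
$$\widehat u(\xi)=\frac1{2\pi}\int\widehat g(\tau)\,\widehat\phi_J(\xi-L\tau w_0)\,d\tau.$$
If $\xi$ lies in the cone over the support of $\chi$, then $|\xi-L\tau w_0|\ge c(L+|\xi|)$ in this integral. Fix $B$ so large that $|\widehat\phi|\le1/e$ outside the ball of radius $cB$. On that cone, $\widehat u$ and its derivatives up to order $r$ are then $O(e^{-J}(1+|\xi|)^{-r-2})$. By (3.1), $\|\chi\mathcal Ru\|_{C^r}\lesssim e^{-J}$.

We may assume $\|f\|_{L^1(\mathbb B^d)}\lesssim1$. Since $\Lambda_f(\mathcal Ru)=\Lambda_f(\chi\mathcal Ru)$, the estimates (3.3) and (3.6) give $|\int f\psi|\lesssim T^re^{-J}\le1/T$. The uniform error is therefore $\gtrsim L^{k+1}/L^{2k+1}\asymp(\log T)^{-k}$. ∎

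## 4 Nonparametric regression

In this section $\sigma=\sigma_1$, $n$ is the sample size, and constants may depend on $\Omega$ and on the noise variance. We observe
$$Y_i=h(X_i)+\eta_i,\qquad i=1,\dots,n,\qquad h\in\mathcal H^\alpha.$$
The $X_i$ are independent with the uniform law $\mu$ on $\mathbb B^d$. The $\eta_i$ are i.i.d. centered Gaussians, independent of the $X_i$. Let $f_n^*$ minimize the empirical squared error over a class $\mathcal F_n$. As in [20], we assume that a minimizer exists.

Write $\mathcal T_1f=(-1)\vee f\wedge1$. If $\mathcal F_n$ is $\mathcal F^\Omega_\sigma(N,M)$ or its image under $\mathcal T_1$, then
$$\mathbb E\|f_n^*-h\|_{L^2(\mu)}^2\le\inf_{f\in\mathcal F_n}\|f-h\|_{L^2(\mu)}^2+\frac{CM^2}{\sqrt n}.\tag{4.1}$$
This follows from the standard error decomposition used in [20, Section 4.2]. Indeed, the class is uniformly bounded by $\sqrt2M$, and by contraction its Rademacher and Gaussian complexities are $O(M/\sqrt n)$.

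### 4.1 Networks without truncation

**Theorem 4.1.** *Suppose $\pm\Omega$ is not dense, $A\ge1$ is fixed, and $n$ is large. Every estimator $\widehat f_n$ with values in $\mathcal F^\Omega_\sigma(N_n,M_n)$, where $N_n\wedge M_n\le n^A$, satisfies*
$$\sup_{h\in\mathcal H^\alpha}\mathbb E\|\widehat f_n-h\|_{L^2(\mu)}^2\gtrsim D_\Omega(n)^{-2\alpha}.$$
*The least squares estimator with $M_n=n^{1/8}$ and any $N_n\ge n$ attains this order.*

*Proof.* By (2.1), $D_\Omega(n^a)\asymp D_\Omega(n)$ for each fixed $a>0$. Theorem 2.1(1) then gives the lower bound for every realization of the data. With (4.1), it also gives the upper bound $CD_\Omega(n)^{-2\alpha}+Cn^{-1/4}$. The second term is negligible by (2.2). ∎

For nonnegative inner weights the rate is $(\log n)^{-2\alpha}$. No polynomial amount of over-parameterization improves it.

### 4.2 Truncated networks

The same networks do much better if they are truncated before fitting.

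**Theorem 4.2.** *Suppose $\Omega$ contains a cap. Let $\mathcal F_n=\mathcal T_1\mathcal F^\Omega_\sigma(N_n,n^{1/8})$ with $N_n\ge n$. Then*
$$\sup_{h\in\mathcal H^\alpha}\mathbb E\|f_n^*-h\|_{L^2(\mu)}^2\lesssim n^{-\kappa},\qquad\kappa=\frac{\min\{2\alpha,1/2\}}{8(d+5)}.$$

*Proof.* Let $w_*$ be the center of the cap, and let $h_m$ be as in the proof of Proposition 3.5. The Fejér kernel $F_m(t)=\sum_{|j|<m}(1-|j|/m)e^{ijt}$ satisfies $0\le F_m(t)\le m\wedge(m\sin^2(t/2))^{-1}$. For a large constant $B$, put
$$G(x)=h_m(x)\big(1-F_m(Bm\,w_*^\top x)\big).$$
Its Fourier transform is supported in the balls of radius $m$ about the points $jBmw_*$, $0<|j|<m$. These balls lie in the cone over $\pm\Omega$.

Thus $G$ is a mixture of cosine waves with directions in $\Omega$, frequencies $O(m^2)$ and total mass $O(m^{d+1})$. By (3.7), it is an integral of neurons with directions in $\Omega$ against a measure of total variation $O(m^{d+5})$.

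Choose an integer $m\asymp n^{1/(8(d+5))}$ so that this total variation is at most $n^{1/8}$. Sampling $n$ neurons independently gives some $f\in\mathcal F^\Omega_\sigma(n,n^{1/8})$ with $\|f-G\|^2_{L^2(\mu)}\lesssim n^{-3/4}$. Since $|h|\le1$ and $|h_m|\lesssim1$,
$$|\mathcal T_1f-h|\le|f-G|+|h_m-h|+C\big(1\wedge F_m(Bm\,w_*^\top x)\big).$$
The last term has squared $L^2(\mu)$ norm $O(m^{-1/2})$. By (4.1), the risk is $O(m^{-2\alpha}+m^{-1/2}+n^{-1/4})$. ∎

**Remark 4.3.** For $1/2<p<1$ we have $\int_0^{2\pi}F_m^p\lesssim m^{p-1}$. So when $\Omega$ contains a cap, the same construction gives an algebraic approximation rate in $L^p$ for every $0<p<1$, without truncation. The restriction $p\ge1$ in Theorem 2.1 is therefore necessary.

## 5 Conclusion

We have determined the order of approximation of Hölder functions by shallow ReLU$^k$ networks for every fixed set of directions that omits an open set of lines. We have also obtained bounds that are uniform over all direction sets and sharp up to logarithms. The rates of Mhaskar and of Yang and Zhou have the same exponent but need very different sets of directions. The first holds for every universal set, whereas the second requires the directions to be dense up to sign.

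Several questions remain. First, Theorem 2.1(2) leaves a logarithmic gap unless the term $D_\Omega(T)^{-\alpha}$ exceeds (1.1) by a power of $T$. Second, when directions and biases are restricted jointly, Corollary 2.3 gives only a lower bound. Third, the exponent in Theorem 4.2 has not been optimized, and we do not know whether truncated networks with nonnegative inner weights can attain the minimax rate.
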